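# Online Learning with Dependent Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online classification when the label noise is only pairwise, or $k$-wise, independent. For fully independent noise, Ben-David, Pál and Shalev-Shwartz [2009] showed that a class of finite Littlestone dimension can be learned with $O(\log T)$ mistakes on the true labels. We show that this fails for every infinite class and every fixed $k$, and we find what takes its place. First, we introduce the *sequential stable rank* of a class. For every Littlestone class, it determines the optimal mistake bound under pairwise independent noise up to polylogarithmic factors. The worst-case rate is $\tilde\Theta(T^{v/(v+1)})$, where $v$ is the VC dimension. Second, we prove a converse to Kearns' theorem that statistical query algorithms tolerate noise. For every fixed $k\ge2$ and noise rate in $[1/4,1/2)$, a family of classes is polynomially learnable if and only if it has polynomial Littlestone dimension and is learnable from statistical queries over each distribution. The lower bounds place no restriction on the learner.

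## 1 Introduction

This paper asks which hypothesis classes can be learned online from a teacher whose errors are not fully independent. On round $t$ the learner sees an instance $x_t$ and predicts its true label $h(x_t)$, where the target $h$ belongs to a known class $\mathcal H$. The teacher then supplies a label, which is wrong with probability $\gamma<1/2$. The learner never sees the true labels, but its mistakes are counted against them.

Without noise, the optimal deterministic mistake bound is the Littlestone dimension $\mathrm{Ldim}(\mathcal H)$ [Littlestone, 1988]. Ben-David et al. [2009] discovered that noise costs very little. In $T$ rounds the learner can make $O(\mathrm{Ldim}(\mathcal H)\ln T)$ mistakes while the teacher makes about $\gamma T$. The statement of their Theorem 3 mentions only the error probability of each label, but their formal model and proof take the errors to be independent. Later work treats general noise channels [Wu et al., 2023] and efficient algorithms for halfspaces [Diakonikolas et al., 2024]. There too, each error is drawn afresh given the past.

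Some independence is clearly needed. A teacher who, with probability $2\gamma$, answers every question by a coin flip forces $\gamma T$ mistakes. Pairwise independence rules this out, and it suffices for the law of large numbers. However, it still lets the noise imitate a hypothesis. Suppose that the target is a parity function. The teacher draws a second parity at random and, on each round, answers by one of the two according to a fair coin. On distinct nonzero instances the errors are pairwise independent and have rate $1/4$, yet the data cannot tell which parity is the target.

Is such imitation the only obstacle? Is there a parameter of the class that measures it? Does more independence remove it? To our knowledge, these questions have not been answered before.

Our first contribution is a parameter, the sequential stable rank, that characterizes the mistake bound of each class under pairwise independent noise. It measures how much a random hypothesis can vary while looking like uncorrelated noise.

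Our second contribution concerns statistical queries. Kearns [1998] showed that learnability from such queries implies learnability under independent noise. The converse is false, even for efficient learners [Blum et al., 2003]. We show that for $k$-wise independent noise the converse is true, with no computational assumption.

Our third contribution determines how much independence restores a polylogarithmic mistake bound. The answer has the same order for all infinite Littlestone classes.

### 1.1 Outline of the Main Results

Labels are in $\{-1,+1\}$, and $\gamma\in(0,1/2)$. An *environment* consists of a target $h\in\mathcal H$, instances $x_1,\dots,x_T$, and a joint distribution of labels $y_1,\dots,y_T$, all fixed in advance. It is *$k$-wise independent* if any $k$ of the labels are mutually independent and $\Pr[y_t\ne h(x_t)]=\gamma$ for all $t$. The learner knows $\mathcal H$, $T$ and $\gamma$, and may randomize its predictions $\hat y_t$. Define

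$$M_k(\mathcal H,T)=\inf_{\text{learners}}\ \sup_{\text{environments}}\ \mathbb E\,\big|\{t:\hat y_t\ne h(x_t)\}\big|,$$

where the supremum is over $k$-wise independent environments. This quantity is non-increasing in $k$ and non-decreasing in $T$.

We assume $|\mathcal H|\ge2$ and $T\ge2$. We write $v$ for the VC dimension, $C$ for absolute constants, and

$$\epsilon=1-2\gamma,\qquad K=\lceil\log_2T\rceil+1,\qquad L=1+\min\{\ln|\mathcal H|,\ \mathrm{Ldim}(\mathcal H)\ln(T+1)\}.$$

**Pairwise independent noise.** The sequential stable rank $\mathrm{Srank}(\mathcal H,T)$ is defined in Section 2.

**Theorem 1.** *For every class $\mathcal H$, horizon $T$ and noise rate $\gamma$,*

$$\frac{\gamma^3}{32}\left(\frac{\mathrm{Srank}(\mathcal H,T)}{9K}-b_\gamma\right)\ \le\ M_3(\mathcal H,T)\ \le\ M_2(\mathcal H,T)\ \le\ \frac{CK^7L^2}{\epsilon^2}\,\mathrm{Srank}(\mathcal H,T),$$

*where $b_\gamma=1$ if $\gamma\ge1/4$, and $b_\gamma=(C/\gamma)^{v+1}$ otherwise.*

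Thus $M_2(\mathcal H,T)=\tilde\Theta(\mathrm{Srank}(\mathcal H,T))$ for every fixed Littlestone class and noise rate, where the tilde hides powers of $\ln T$.

**Statistical queries.** Let $(\mathcal H_n)$ be classes over finite domains. Call the family *polynomially learnable under $k$-wise independent noise* if, for some polynomial $p$ and all $\alpha\in(0,1)$, we have $M_k(\mathcal H_n,T)\le\alpha T$ whenever $T\ge p(n,1/\alpha)$.

Over a known distribution $\mathcal D$, a statistical query is a function $\varphi$ with values in $[-1,1]$. Its answer is $\mathbb E_{x\sim\mathcal D}[\varphi(x)h(x)]$, up to a stated tolerance. Since $\mathcal D$ is known, this is equivalent to Kearns' definition. Call the family *SQ learnable* if for each $\mathcal D$ some algorithm reaches expected error $\alpha$ using $\mathrm{poly}(n,1/\alpha)$ queries of tolerance $1/\mathrm{poly}(n,1/\alpha)$. The algorithm may depend on $\mathcal D$, but the polynomials may not. Running time is unrestricted.

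**Theorem 2.** *Fix $k\ge2$ and $\gamma\in[1/4,1/2)$. A family $(\mathcal H_n)$ is polynomially learnable under $k$-wise independent noise if and only if it is SQ learnable and $\mathrm{Ldim}(\mathcal H_n)\le\mathrm{poly}(n)$.*

By the query lower bounds of Blum et al. [1994], parities, polynomial-size decision trees and polynomial-size DNF formulas are therefore not polynomially learnable for any fixed $k$. Under full independence, all three have polynomial mistake bounds. Halfspaces over $\{0,1\}^n$ remain learnable, by the query algorithm of Blum et al. [1998].

**The amount of independence.** The next upper bound also covers the bounded noise model of Ben-David et al., in which the error probabilities are unknown and at most $\gamma$.

**Theorem 3.** *Let $k\ge2$ and $\ell=\lfloor k/2\rfloor$. For every class,*

$$M_k(\mathcal H,T)\le C\,\ell K^2L\,\epsilon^{-2}\,T^{v/(v+\ell)},$$

*and the same bound holds if we only require $\Pr[y_t\ne h(x_t)]\le\gamma$. For every infinite class and every $T\ge(2/\gamma)^{k+1}$,*

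$$M_k(\mathcal H,T)\ge\tfrac14\,T^{1/(k+1)}.$$

Hence an infinite Littlestone class has a polylogarithmic mistake bound if and only if $k=\Omega(\ln T/\ln\ln T)$. For pairwise independence we also obtain the exact worst-case exponent.

**Corollary 4.** *Fix $v\ge1$ and $\gamma$. Every Littlestone class of VC dimension $v$ has $M_2(\mathcal H,T)=\tilde O(T^{v/(v+1)})$. Some class of Littlestone dimension at most $v$ has $M_2(\mathcal H,T)=\tilde\Omega(T^{v/(v+1)})$.*

## 2 Background: Experts, Covers and the Sequential Stable Rank

In this section we define the new parameter and collect our tools. Unmarked norms are Euclidean for vectors and operator norms for matrices.

**Definition 5 (Sequential stable rank).** *Fix instances $x_1,\dots,x_n$ and a reference vector $m\in[-1,1]^n$. The **deviation** of $h\in\mathcal H$ stopped at $\tau\in\{0,\dots,n\}$ is the vector*

$$z_t=(h(x_t)-m_t)\,\mathbf 1[t\le\tau].$$

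*The **ratio** of a random deviation is*

$$\frac{\mathbb E\|z\|^2}{1+\|\mathbb E\,zz^\top\|}.$$

*$\mathrm{Srank}(\mathcal H,T)$ is the supremum of this ratio over all $n\le T$, all instances and references, and all finitely supported distributions of $(h,\tau)$.*

We abbreviate $\Lambda=\mathrm{Srank}(\mathcal H,T)$. Taking $n=1$ shows that $\Lambda\ge4/5$. The stopping time reflects the online protocol: later instances cannot help with earlier predictions.

For example, consider thresholds on $q$ ordered points. List the points in increasing order, each $q$ times, and take $m\equiv-1$. Choose a uniformly random threshold and stop it at the end of the first block that it labels $+1$. The $q$ deviations are orthogonal and the ratio is $4q/5$. The Littlestone dimension is only about $\log_2q$.

We use two published results.

**Lemma 6** (Ben-David et al. [2009, Lemma 12]). *There is a set of at most $e^L$ experts, each predicting from the instances seen so far, with the following property. For every $h\in\mathcal H$ and every $x_1,\dots,x_T$, some expert predicts $h(x_t)$ on all rounds.*

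**Lemma 7** (Haussler [1995]). *For every finitely supported $\mathcal D$ and $\delta\in(0,1]$, there are at most $e(v+1)(2e/\delta)^v\le(30/\delta)^v$ members of $\mathcal H$ such that each $h\in\mathcal H$ disagrees with one of them with probability at most $\delta$.*

**Dyadic intervals.** These are the sets of rounds $(i2^j,(i+1)2^j]\subseteq(0,T]$. They have at most $K$ different lengths. Every prefix is a disjoint union of at most $K$ of them, and every interval is a disjoint union of at most $2K$.

**Divergences.** The inequality $(\sqrt a-\sqrt b)^2\le a\ln(a/b)-a+b$ gives

$$\mathrm{Hel}^2(P,Q):=\sum_i\big(\sqrt{P_i}-\sqrt{Q_i}\big)^2\le\mathrm{KL}(P\|Q).\tag{1}$$

For two random signs with means $a$ and $b$, Pinsker's inequality and the $\chi^2$ bound give

$$\tfrac12(a-b)^2\le\mathrm{KL}\le\frac{(a-b)^2}{1-b^2}.\tag{2}$$

A *density matrix* is a positive semidefinite matrix of trace one. In dimension at most $T$, its entropy $\mathrm{Ent}(\rho)=-\operatorname{tr}\rho\ln\rho$ lies in $[0,\ln T]$. If $\rho$ is a discrete random density matrix with mean $\bar\rho$, then

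$$\mathbb E\,\|\rho^{1/2}-\bar\rho^{1/2}\|_F^2\le\mathrm{Ent}(\bar\rho)-\mathbb E\,\mathrm{Ent}(\rho).\tag{3}$$

To see this, apply the scalar inequality above to each pair of eigenvalues, weighted by the squared inner product of their eigenvectors. This bounds the squared distance by $\operatorname{tr}\rho(\ln\rho-\ln\bar\rho)$. Then take expectations.

Finally, we need to combine learners without seeing the true labels. The following lemma is a version of the method of Lepskii [1991].

**Lemma 8.** *Let $B_j=2^jB_0$ for $0\le j\le J$, where $B_0$ is a positive integer and $B_J\ge T$. Suppose that learner $A_j$ makes more than $B_j$ mistakes with probability at most $\delta_j$. Then the $A_j$ can be combined into a learner with at most $5B_0+10\sum_{j<J}\delta_jB_j$ expected mistakes.*

*Proof.* Run all the learners. Call $j$ tight once we have disagreed with $A_j$ at least $4B_j$ times. Follow the largest tight index, or $A_0$ if there is none.

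Let $i$ be the least index such that every $A_j$ with $j\ge i$ makes at most $B_j$ mistakes. As long as no index above $i$ is tight, we disagree with $A_i$ at most $4B_i$ times. For $j>i$ we then disagree with $A_j$ at most $5B_i+B_j<4B_j$ times. So no index above $i$ ever becomes tight, and we make at most $5B_i$ mistakes. Finally, $\Pr[i=j+1]\le\delta_j$. ∎

## 3 Online Learning with Pairwise Independent Noise

Write $f_t=h(x_t)$ and $\xi=y-\epsilon f$. Pairwise independence gives

$$\mathbb E\langle u,\xi\rangle^2\le1\quad\text{for every fixed unit vector }u.\tag{4}$$

It says nothing about a direction chosen after looking at the labels. Our learner therefore looks at the labels only through very weak random measurements. We first analyze it when these measurements are unaffected by the noise and the environment is drawn from a known prior. We then remove both assumptions, and end with the lower bound.

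### 3.1 A Probing Algorithm for a Known Prior

Let $\eta=1/(2\sqrt T)$. A *probe* is a unit vector $u$ supported on past rounds. A *real* probe returns a fresh random sign with mean $\eta\langle u,y\rangle$, which the learner can generate itself. An *ideal* probe returns one with mean $\eta\epsilon\langle u,f\rangle$. Both means lie in $[-1/2,1/2]$. All probes are ideal until Section 3.3.

Let $\Omega$ be a finite set of pairs $((x_1,\dots,x_T),f)$ realizable by $\mathcal H$, and fix a prior of full support on $\Omega$. For each pair choose an expert from Lemma 6 that predicts $f$, and let $I$ be its index. The entropy of $I$ is at most $L$. Given $x_1,\dots,x_t$, the vector $f_{\le t}$ is a function of $I$.

> **Algorithm 1** Probing learner
>
> **input:** a prior on $\Omega$; a threshold $\lambda\ge1$
> **for** $t=1,\dots,T$
>   receive $x_t$
>   **while** the posterior covariance of $f_{<t}$ has norm greater than $\lambda$
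>     probe its top eigenvector and update the posterior
>   let $m_t$ be the posterior mean of $f_t$
>   predict the sign of $m_t$, breaking ties arbitrarily

Trading entropy for a small posterior covariance is an idea from stochastic localization [Eldan, 2020].

**Lemma 9.** *Algorithm 1 makes at most $Q=2L/(\eta^2\epsilon^2\lambda)$ probes in expectation.*

*Proof.* By (2), a probe lowers the expected posterior entropy of $I$ by at least $\frac12\mathrm{Var}(\eta\epsilon\langle u,f\rangle)\ge\eta^2\epsilon^2\lambda/2$. Seeing an instance does not raise the expected entropy. The entropy starts at no more than $L$ and remains nonnegative. ∎

### 3.2 Mistakes and the Sequential Stable Rank

Let $\mathcal F_t$ be the history at the moment of the $t$th prediction. Adding one coordinate of variance at most one raises the norm of a covariance matrix by at most one. Hence

$$\|\mathrm{Cov}(f_{\le t}\mid\mathcal F_t)\|\le2\lambda.\tag{5}$$

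Let $z=f-m$. A mistake on round $t$ implies $|z_t|\ge1$, so it suffices to bound $\mathbb E\|z\|^2$.

Definition 5 concerns a single instance sequence and a single distribution. Here both the instances and the posterior evolve at random. We bridge the two by a dual form of the definition.

**Lemma 10.** *For every sequence of at most $T$ instances and every reference, there is a density matrix $\rho$ such that each deviation $w$ satisfies $\|w\|^2\le\Lambda(1+w^\top\rho w)$.*

*Proof.* There are finitely many deviations. For each distribution over them, $\|\mathbb E\,ww^\top\|=\max_\rho\mathbb E\,w^\top\rho w$. Thus $\min_\rho\mathbb E[\|w\|^2-\Lambda(1+w^\top\rho w)]\le0$. Apply the minimax theorem. ∎

We divide the rounds into *epochs*. The first starts on round 1. If an epoch starts on round $a$, the next starts on the first round $t>a$ for which

$$\|\mathbb E[z_{[a,t]}\mid\mathcal F_t]\|^2>\lambda.$$

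Note that $\mathbb E[z_a\mid\mathcal F_a]=0$. By (5), every round $t$ of the epoch starting at $a$ satisfies

$$\big\|\mathbb E[z_{[a,t]}z_{[a,t]}^\top\mid\mathcal F_t]\big\|\le3\lambda.\tag{6}$$

**Lemma 11.** *Condition on a history $\mathcal F_a$ at which an epoch starts, and let $t^*$ be the last round of that epoch. Then $\mathbb E\|z_{[a,t^*]}\|^2\le4\lambda K^3\Lambda$.*

*Proof.* Index vectors by $[a,T]$. Apply Lemma 10 to $x_a,\dots,x_T$ and $m_a,\dots,m_T$. This gives an $\mathcal F_T$-measurable matrix $\rho$. Let $\rho_t=\mathbb E[\rho\mid\mathcal F_t]$.

Fix a history $\mathcal F_t$ and a hypothesis. Its deviation stopped at $t$ is the same vector on every continuation of the history. This vector satisfies Lemma 10 on each continuation, so by averaging it satisfies the same inequality with $\rho_t$. This holds for every hypothesis, and in particular for the target.

Let $\Pi_J$ be the projection onto the coordinates in $J$. Put $G_t=\rho_t^{1/2}\Pi_{[a,t]}$ and $G_{a-1}=0$. We have shown that

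$$\|z_{[a,t]}\|^2\le\Lambda(1+\|G_tz\|^2)\quad\text{for all }t\ge a.\tag{7}$$

We now follow the Rademacher–Menshov argument, using dyadic intervals $(b,c]$ shifted to begin at $a-1$. Decompose $(a-1,t^*]$ into at most $K$ of them. The Cauchy–Schwarz inequality gives

$$\|G_{t^*}z\|^2\le K\sum_{(b,c]}\mathbf 1[c\le t^*]\,\|(G_c-G_b)z\|^2.$$

The event $\{c\le t^*\}$ and the matrix $G_c-G_b$ are $\mathcal F_c$-measurable, and the matrix acts only on $z_{[a,c]}$. By (6),

$$\mathbb E\|G_{t^*}z\|^2\le3\lambda K\sum_{(b,c]}\mathbb E\|G_c-G_b\|_F^2.$$

Separating the new columns from the old ones,

$$\|G_c-G_b\|_F^2\le\operatorname{tr}(\rho_c\Pi_{(b,c]})+\|\rho_c^{1/2}-\rho_b^{1/2}\|_F^2,$$

where the last term is absent if $b=a-1$.

Sum the expectations over the intervals of one length. The first terms add up to at most $\mathbb E\operatorname{tr}\rho=1$. By (3), the second terms are bounded by a telescoping sum of entropies, which is at most $\ln T$. There are at most $K$ lengths, and $1+\ln T\le K$. Hence $\mathbb E\|G_{t^*}z\|^2\le3\lambda K^3$, and (7) completes the proof. ∎

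**Lemma 12.** *The expected number of epochs is at most $18K^2L$.*

*Proof.* Let $\pi_t$ be the distribution of $I$ given $\mathcal F_t$. For $1\le b<c$, put

$$\Delta_{b,c}=\mathbb E[f_{\le b}\mid\mathcal F_c]-\mathbb E[f_{\le b}\mid\mathcal F_b],\qquad d=\|\Delta_{b,c}\|.$$

Let $g$ be the component of $f_{\le b}$ along $\Delta_{b,c}$, viewed as a function of $I$ and shifted so that its two means are $\pm d/2$. By (5), its variance is at most $2\lambda$ under both posteriors. By Cauchy–Schwarz,

$$d^2=\Big(\sum_i(\pi_c(i)-\pi_b(i))g(i)\Big)^2\le\mathrm{Hel}^2(\pi_c,\pi_b)\cdot2\big(\mathbb E_{\pi_c}g^2+\mathbb E_{\pi_b}g^2\big)\le\mathrm{Hel}^2(\pi_c,\pi_b)(8\lambda+d^2).$$

By (1), $\mathrm{KL}(\pi_c\|\pi_b)\ge\psi(d^2)$, where $\psi(w)=w/(8\lambda+w)$. This function is increasing and subadditive.

Suppose that consecutive epochs start at $a$ and $t$. Coordinate $s$ of $\mathbb E[z_{[a,t]}\mid\mathcal F_t]$ equals $\mathbb E[f_s\mid\mathcal F_t]-\mathbb E[f_s\mid\mathcal F_s]$. Decompose $(s,t]$ into at most $2K$ unshifted dyadic intervals, apply Cauchy–Schwarz, and sum over $s$. This gives

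$$\lambda<2K\sum_{(b,c]\subseteq(a,t]}\|\Delta_{b,c}\|^2.$$

The divergences of the dyadic intervals inside $(a,t]$ therefore sum to at least $\psi(\lambda/(2K))=1/(16K+1)$. Different epochs use different intervals.

On the other hand, $\mathbb E\,\mathrm{KL}(\pi_c\|\pi_b)$ is the expected drop in the entropy of $I$ from $b$ to $c$. So the expected sum over all dyadic intervals with $b\ge1$ is at most $K\cdot L$. The expected number of epochs is at most $1+(16K+1)K\cdot L\le18K^2L$. ∎

By Lemmas 11 and 12, the expected number of mistakes of Algorithm 1 is at most

$$B=72\lambda K^5L\Lambda.\tag{8}$$

### 3.3 From Ideal Probes to Noisy Labels

As in adaptive data analysis [Dwork et al., 2015], the randomness of the answers protects the learner from its own adaptivity.

**Lemma 13.** *Fix a pairwise independent environment, and a learner that accesses the labels only through at most $q$ probes. For every event $E$ concerning its run,*

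$$\Pr_{\rm real}[E]\le2\Pr_{\rm ideal}[E]+3\eta^2q.$$

*Proof.* Let $P$ be the distribution of the ideal run, and $P_y$ that of the real run given $y$. The chain rule and (2) give

$$\mathrm{KL}(P\|P_y)\le\tfrac43\eta^2\,\mathbb E_P\sum_j\langle u_j,\xi\rangle^2.$$

The probes $u_j$ are drawn from $P$, which does not depend on $y$. By (4), the average of this bound over $y$ is at most $\frac43\eta^2q$. Also $\sqrt{P_y(E)}\le\sqrt{P(E)}+\mathrm{Hel}(P,P_y)$. Square this, apply (1), and average over $y$. ∎

*Proof of the upper bound in Theorem 1.* Fix $\Omega$ and $\lambda\in[1,2T]$. Define the cost of an ideal run as

$$\frac{\text{mistakes}}{B}+\frac{\text{probes}}{Q}.$$

By Lemma 9 and (8), each prior of full support has a learner of expected cost at most 2.

It follows that some mixture of these learners has expected cost below 3 on every element of $\Omega$. Otherwise, separating the convex hull of their cost vectors from $(-\infty,3)^\Omega$ would give a prior under which they all cost at least 3. Mixing this prior with the uniform one, with weights $3/4$ and $1/4$, would give a prior of full support under which they all cost more than 2.

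Take this mixture and forbid it to make more than $24Q$ probes; if it runs out, it predicts arbitrarily. By Markov's inequality, it makes at most $24B$ mistakes with probability at least $7/8$.

Run $N=\lceil32\ln T\rceil$ copies and predict by majority. With ideal probes the copies are independent. By Hoeffding's inequality, with probability at least $1-1/T$, three quarters of them make at most $24B$ mistakes each. Whenever the majority errs, at least $N/4$ of these good copies err. The majority therefore makes at most $96B$ mistakes.

Now use real probes. By Lemma 13, the probability of more than $96B$ mistakes is at most

$$\frac2T+72\eta^2QN\le\frac{CK\cdot L}{\epsilon^2\lambda}.$$

Apply Lemma 8 with $\lambda=2^j$ for $0\le j\le\lceil\log_2T\rceil$, and $B_0=\lceil96\cdot72K^5L\Lambda\rceil$. The resulting learner makes at most $CK^7L^2\Lambda/\epsilon^2$ expected mistakes in every pairwise independent environment whose instances and true labels belong to $\Omega$.

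It remains to remove $\Omega$. Describe a learner by its probability of predicting $+1$ after each history of instances and labels. The space of these descriptions is compact in the product topology. The expected number of mistakes in one environment is a continuous function of finitely many coordinates. We have met the bound on every finite set of environments, so by compactness one learner meets it on all of them. ∎

### 3.4 A Matching Lower Bound

We generate labels in two steps. First we draw a random *shift* $\zeta$. Then we draw the $y_t$ independently with means $\epsilon h(x_t)+\zeta_t$, which must lie in $[-1,1]$. Any shift with $|\zeta_t|\le2\gamma$ is allowed. Since $\mathbb E\prod_{t\in S}\xi_t=\mathbb E\prod_{t\in S}\zeta_t$, the environment is $k$-wise independent exactly when

$$\mathbb E\prod_{t\in S}\zeta_t=0\quad\text{for all }1\le|S|\le k.\tag{9}$$

For a random deviation $z$, let $s_t=\Pr[\tau\ge t]$. Call $z$ *centered* if $m_t=\mathbb E[h(x_t)\mid\tau\ge t]$ for all $t$. In that case $\mathbb Ez=0$ and $\mathbb Ez_t^2=s_t(1-m_t^2)$. Call round $t$ *light* if $1-m_t^2\le4\gamma$, or equivalently $2\epsilon\le1+m_t^2$. For $\gamma\ge1/4$, every round is light.

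Suppose that $z$ is centered and all rounds are light. Given a target $h$, draw an independent pair $(h',\tau')$ from the same distribution, with deviation $z'$. The *decoy shift* is $Dz'$, where $D$ is diagonal and

$$D_{tt}=\epsilon\,\frac{1+m_th(x_t)}{1+m_t^2}\in[0,1].$$

**Lemma 14.** *The decoy shift is allowed. Suppose that for each target there is a mixture of allowed shifts that satisfies (9) and uses the decoy shift with probability $p$. Then*

$$M_k(\mathcal H,T)\ge\frac p2\sum_t\Pr\big[\tau,\tau'\ge t,\ h(x_t)\ne h'(x_t)\big]=\frac p4\sum_ts_t^2(1-m_t^2).$$

*Proof.* For $t>\tau'$ the shift is zero. For $t\le\tau'$, the mean of $y_t$ is

$$\epsilon\,\frac{h(x_t)+h'(x_t)-m_t+m_th(x_t)h'(x_t)}{1+m_t^2}.$$

The numerator is $\pm2$ or $-2m_t$, so on a light round this mean lies in $[-1,1]$. It is also symmetric in $h$ and $h'$.

Now draw $(h,\tau)$ at random, and condition on using the decoy. Exchanging $(h,\tau)$ and $(h',\tau')$ does not change the distribution of the labels up to round $\min(\tau,\tau')$. On each such round where the two hypotheses disagree, the learner errs with probability $1/2$, averaged over the two orders. ∎

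**Lemma 15.** *Suppose that a random deviation has ratio $R>9Kb_\gamma$. Then there is a centered one with only light rounds, with all $s_t\ge1/2$, and with ratio at least $R/(9K)-b_\gamma$.*

*Proof.* We make three changes. At each stage, $\sigma$ denotes the current value of $\|\mathbb E\,zz^\top\|$. Deleting rounds does not increase it.

First, the rounds with $s_t\le1/T$ contribute at most 4 to $\mathbb E\|z\|^2$. The other rounds form at most $K$ intervals on each of which $s_t$ varies by a factor of at most 2. Keep the interval with the largest contribution, and condition on $\tau$ reaching it. Conditioning multiplies $\mathbb E\,zz^\top$ by a number at least one, so it does not lower the ratio. Now $s_t\ge1/2$, and the ratio is at least $(R-4)/K$.

Second, replace $m$ by the centered reference $m+d$. Since $\mathbb Ez_t=s_td_t$ and $\|\mathbb Ez\|^2\le\sigma$, we have $\|d\|^2\le4\sigma$ and $\sum_ts_td_t^2\le2\sigma$. The numerator of the ratio drops by $\sum_ts_td_t^2$. Each deviation moves by at most $\|d\|$, so the operator norm becomes at most $9\sigma$. The ratio is now at least $((R-4)/K-2)/9\ge R/(9K)-1$. This completes the proof for $\gamma\ge1/4$.

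Third, let $J$ be the set of rounds that are not light. Then $\mathbb E\|z_J\|^2\ge2\gamma|J|$. Put $\delta=\gamma/8$. Approximate $h$ on $J$ using Lemma 7, and round the number of rounds of $J$ up to $\tau$ down to one of the values $\lceil j\delta|J|\rceil$. This changes at most $2\delta|J|$ coordinates of $z_J$, each by at most 2. Thus $z_J$ is within squared distance $\gamma|J|$ of one of

$$N_0\le(30/\delta)^v(1+1/\delta)$$

fixed vectors. Projecting onto their span gives $\mathbb E\|z_J\|^2\le N_0\sigma+\gamma|J|$, and hence $\mathbb E\|z_J\|^2\le2N_0\sigma$. Deleting $J$ lowers the ratio by at most $2N_0$. ∎

*Proof of the lower bound in Theorem 1.* We may assume that the claimed bound is positive. Take $z$ from Lemma 15, let $\sigma=\|\mathbb E\,zz^\top\|$, and put $p=\gamma^3/(4(1+\sigma))$. Fix a target. Let $A$ be the off-diagonal part of

$$\frac{p(1+1/\gamma)}{2\gamma^2}\,D\,\mathbb E[zz^\top]\,D.$$

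Removing the diagonal of a positive semidefinite matrix does not increase its norm. Hence $\|A\|\le p\sigma/\gamma^3\le1/4$.

We construct signs with correlations $-A$ by the rounding method of Krivine [1979]. The operator norm is submultiplicative under entrywise products. So the matrix with entries $\sin(-\pi A_{st}/2)$ has norm at most $\sinh(\pi/8)<1$. Adding the identity gives a covariance matrix with unit diagonal. Let $w$ be the vector of signs of a centered Gaussian with this covariance. The signs of two standard Gaussians with correlation $r$ have correlation $\frac2\pi\arcsin r$. Therefore $\mathbb Ew_sw_t=-A_{st}$ for $s\ne t$. All odd moments of $w$ vanish.

Use the following mixture of allowed shifts:

| Shift | Probability |
|---|---|
| $Dz'$ | $p$ |
| $-\gamma Dz'$ | $p/\gamma^3$ |
| $2\gamma w$ | $1/2$ |
| $0$ | the remainder |

Each component has mean zero. The third moments of the first two components cancel. Their off-diagonal second moments add up to $2\gamma^2A$, which the third component cancels. So (9) holds with $k=3$, and Lemma 14 gives

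$$M_3(\mathcal H,T)\ge\frac p8\,\mathbb E\|z\|^2=\frac{\gamma^3}{32}\cdot\frac{\mathbb E\|z\|^2}{1+\sigma}.$$

Letting $R$ tend to $\Lambda$ completes the proof. ∎

## 4 Online Learnability and Statistical Queries

In this section we prove Theorem 2. We first turn a query algorithm into an online learner, and then do the reverse.

### 4.1 A Learner from Statistical Queries

It suffices to treat $k=2$. Suppose that $q$ queries of tolerance $\kappa$ reach error $\alpha$ over each distribution. Divide the rounds into blocks of length $N=\lceil(q/(\epsilon\kappa\alpha))^2\rceil$. After each block, run the query algorithm for the empirical distribution of its instances.

To answer a query $\varphi$, compute $(\epsilon N)^{-1}\sum_t\varphi(x_t)y_t$ over the block. Round it down to a grid of spacing $\kappa$ with a fresh uniform offset, as in Impagliazzo et al. [2022].

Compare this with a run that rounds the exact query values using the same offsets. That run is valid, and its queries are independent of the noise. By (4), each of them is estimated with expected absolute error at most $1/(\epsilon\sqrt N)$. The two roundings then differ with probability at most $1/(\epsilon\kappa\sqrt N)$. So the runs coincide except with probability $\alpha$. We obtain cleaned labels for the block, of which an expected fraction at most $2\alpha$ is wrong.

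Now run exponential weights on the experts of Lemma 6, with one step per block. The loss of an expert is the fraction of cleaned labels it disagrees with. Over $n_0$ blocks the expected regret is at most $\sqrt{Ln_0/2}$ [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. Comparing with the expert that predicts the true labels, we make at most

$$4\alpha T+\sqrt{LNT}+N$$

true mistakes in expectation. If the Littlestone dimension is polynomial, this is at most $6\alpha T$ for all $T\ge\mathrm{poly}(n,1/\alpha)$. This proves the "if" direction.

### 4.2 Statistical Queries from a Learner

The next lemma says that a nearly orthogonal family of hypotheses can serve as $k$-wise independent noise. Inner products are taken in $L^2(\mathcal D)$.

**Lemma 16.** *Let $\gamma\ge1/4$, and let $h,h'$ be independent and uniform on a finite subset of $\mathcal H$. Put*

$$m=\mathbb Eh,\qquad d=\Pr_{h,h',\,x\sim\mathcal D}[h(x)\ne h'(x)],\qquad\beta=\mathbb E\langle h-m,h'-m\rangle^2.$$

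*Then $M_k(\mathcal H,T)\ge\frac T2\big(d-(4T)^k\sqrt\beta\big)$.*

*Proof.* Draw $x_1,\dots,x_T$ independently from $\mathcal D$, and take $\tau=T$. For $2\le|S|\le k$, let $c_S=\mathbb E_h\prod_{t\in S}z_t$. Averaging over the instances,

$$\mathbb E\,c_S^2=\mathbb E\langle h-m,h'-m\rangle^{|S|}\le4^k\beta.$$

Hence $W=2^k\sum_S|c_S|$ satisfies $\mathbb EW\le(4T)^k\sqrt\beta$.

Fix the instances and the target, and use the decoy shift with probability $p=1/(1+W)$. We cancel its moments one at a time, following Alon et al. [2003]. For each $S$ with $c_S\ne0$, use the following shift with probability

$$p\,|c_S|\,(2\gamma)^{-|S|}\prod_{t\in S}D_{tt}\ \le\ p\,2^k|c_S|.$$

Outside $S$ it is zero. On $S$ it is $2\gamma$ times a uniform sign vector, conditioned to have product $-\mathrm{sign}(c_S)$. Its only nonzero moment of the form (9) is that of $S$, and this cancels the corresponding moment of the decoy. Use the zero shift with the remaining probability.

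The mixture satisfies (9). Since $p\ge1-W$, Lemma 14 gives

$$M_k(\mathcal H,T)\ge\frac12\sum_t\Pr_{h,h'}[h(x_t)\ne h'(x_t)]-\frac{WT}2.$$

Average over the instances. ∎

*Proof of the "only if" direction of Theorem 2.* A uniformly random branch of a shattered tree forces $\min(T,\mathrm{Ldim}(\mathcal H_n))/2$ expected mistakes. So the Littlestone dimension is polynomial, and hence so is $v$.

Fix $\mathcal D$ and $\alpha$. Choose a polynomially large $T$ with $M_k(\mathcal H_n,T)\le\alpha T/8$, and put $\kappa=\alpha/(4(4T)^k)$. By Lemma 16, every set of hypotheses with $d\ge\alpha/2$ has $\beta\ge\kappa^2$.

Let $V$ be a cover from Lemma 7 at radius $\kappa/16$, and let $h^\circ\in V$ be nearest to the target. We shrink $V$ while retaining $h^\circ$. At each step, compute $m$ and $d$ for the current $V$.

*Case $d\ge\alpha/2$.* For some $h'\in V$, the query $\varphi=(h'-m)/2$ has $\mathrm{Var}_{h\in V}\langle h,\varphi\rangle\ge\kappa^2/4$. Ask it with tolerance $\kappa/8$, and delete every $h$ whose value is more than $\kappa/4$ from the answer. This retains $h^\circ$. If a fraction $\theta$ is deleted, the mean squared distance from the answer is at most $\kappa^2/16+9\theta$. This is at least the variance, so $\theta\ge\kappa^2/48$.

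*Case $d<\alpha/2$.* Some $h'\in V$ is within distance $\alpha$ of at least half of $V$. Estimate its error to within $\alpha$, using one query. If the estimate is at most $3\alpha$, output $h'$. Otherwise $h^\circ$ is more than $\alpha$ from $h'$, and we delete all members within $\alpha$ of $h'$.

Since $V$ never becomes empty, the procedure stops after $O(\kappa^{-2}v\ln(1/\kappa))$ queries. Its output has error at most $4\alpha$. ∎

## 5 How Much Independence Is Needed

In this section we prove Theorem 3 and Corollary 4.

### 5.1 An Upper Bound for Bounded Noise

Let $w_t=h(x_t)y_t$, so that $\mathbb Ew_t\ge\epsilon$, and write $w(S)=\sum_{t\in S}w_t$. A hypothesis that disagrees with the target exactly on $S$ makes $w(S)$ more errors than the target on the noisy labels.

The central moment of $w(S)$ of order $2\ell$ is the same as under full independence, and so is at most $(C\ell|S|)^\ell$. For $r\ge1$, Markov's inequality gives

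$$\Pr\big[w(S)<\epsilon|S|/2-r\big]\le\frac{(C\ell|S|)^\ell}{(\epsilon|S|/2+r)^{2\ell}}\le\Big(\frac{C\ell}{\epsilon r}\Big)^\ell.\tag{10}$$

On each dyadic interval longer than $r$, take a cover of $\mathcal H$ at Hamming radius $r$. By Lemma 7, these covers have at most $K(30T/r)^v$ members in total. Apply (10) to the set on which each member disagrees with the target. The probability that any of these bad events occurs is at most

$$(r_0/r)^{v+\ell},\qquad\text{where }r_0=CK\ell\epsilon^{-1}T^{v/(v+\ell)}.$$

Suppose that none occurs. Then the disagreement set $S$ of any hypothesis within any dyadic interval satisfies $w(S)\ge\epsilon|S|/2-3r$. For intervals of length at most $r$ this is trivial. Let $\hat h_t$ minimize the number of errors on the first $t$ noisy labels. Summing over a dyadic decomposition shows that, for every $t$, it disagrees with the target on at most $R=6Kr/\epsilon$ of those rounds.

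We turn these estimates into predictions using a version space, as in Foster et al. [2024]. Let $V_t$ contain the experts that, for each $s<t$, disagree with $\hat h_s$ on at most $R$ of the first $s$ rounds. Predict by the majority of $V_t$. The correct expert is never removed, and each member of $V_t$ makes at most $2R+1$ true mistakes through round $t$.

Start a new phase whenever $|V_t|$ falls below three quarters of its size $N$ at the start of the current phase. There are at most $5L$ phases. On each of our mistakes at least $3N/8$ experts err, and at least $N/8$ of these remain on the last round of the phase. So a phase contains at most $8(2R+1)$ mistakes.

The learner thus makes $O(rK L/\epsilon)$ mistakes, except with probability $(r_0/r)^{v+\ell}$. Take $r=2^jr_0$ and apply Lemma 8 with $\delta_j=4^{-j}$. This proves the upper bound in Theorem 3. ∎

### 5.2 Two Lower Bounds

*Proof of the lower bound in Theorem 3.* Let $q$ be the largest power of two with $q^{k+1}\le T$. Then $q\ge T^{1/(k+1)}/2\ge1/\gamma$. Put $N=q^k$.

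Repeatedly choose an instance that splits the class, and keep an infinite side. This gives instances $a_1,\dots,a_N$ and hypotheses $h_0,\dots,h_N$ such that, for $j\ge1$, the first of these instances on which $h_j$ differs from $h_0$ is $a_j$. Present each $a_j$ in a block of $q$ rounds, indexed by $\mathbb F_q$.

For target $h_0$, draw an independent uniform polynomial of degree less than $k$ for each block. In block $j$, a label has mean $-\epsilon h_0(a_j)$ where the polynomial vanishes, and mean $\epsilon\frac{q+1}{q-1}h_0(a_j)$ elsewhere. These means lie in $[-1,1]$, average to $\epsilon h_0(a_j)$, and are $k$-wise independent. For target $h_j$, use the same distribution before block $j$, and independent noise from then on.

Let $e_j$ be the expected number of correct predictions in block $j$ under $h_j$. Under $h_0$, the polynomial of block $j$ is zero with probability $1/N$. On that event, the labels through block $j$ are distributed exactly as under $h_j$. The learner therefore makes at least $\frac1N\sum_je_j$ expected mistakes under $h_0$, and at least $q-e_j$ under $h_j$. One of these numbers is at least $q/2$. ∎

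*Proof of Corollary 4.* The upper bound follows from Theorem 3. For the lower bound, let the domain be the disjoint union of the spaces $\mathbb F_q^v$, over powers of two $q$. For $a\in\mathbb F_q^v$, let $h_a(x)=+1$ exactly when $x\in\mathbb F_q^v$ and $a\cdot x=1$.

Without noise, predict $-1$ unless the earlier positive examples force $+1$. Each mistake enlarges their linear span, so the Littlestone dimension is at most $v$.

Take the largest $q$ with $q^{v+1}\le T$, and list each nonzero point of $\mathbb F_q^v$ exactly $q$ times. Let $a$ be uniform, and use its centered deviation with no stopping. Each coordinate has variance $4(q-1)/q^2$, so $\mathbb E\|z\|^2\ge q^v$. Linearly independent points have covariance zero, and distinct proportional points have covariance $-4/q^2$. Every row of $\mathbb E\,zz^\top$ thus has absolute sum at most 8. Hence $\Lambda\ge q^v/9=\Omega(T^{v/(v+1)})$, and Theorem 1 applies. ∎

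## 6 Extensions and Discussion

Under full independence, a learner can defeat the noise with a mistake bound governed by Littlestone's dimension. Under limited independence, the noise can imitate a random hypothesis. Theorems 1 and 2 show that this is essentially the only new obstacle.

**Weakly correlated noise.** The upper bound in Theorem 1 uses the noise only through (4). If the errors have rate $\gamma$ and the covariance matrix of the labels has norm at most $\sigma\ge1$, the same proof gives the bound multiplied by $\sigma$. This includes stationary noise with absolutely summable correlations.

**Oblivious environments.** We fixed the instances before the noise was drawn. A few $k$-wise independent bits can determine all the others, so an environment that adapts to past labels may know the future noise. Our upper bounds do not cover such environments.

**Computational complexity.** Our results concern information only. In particular, the learner of Theorem 1 is obtained through minimax and compactness arguments, and is not efficient.

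**Open Questions.** The two sides of Theorem 1 differ by $L^2$ and powers of $\ln T$, and we do not know the right dependence on $L$. For $k\ge4$ we characterize polynomial learnability, but not the exponent of $T$ for each class. Finally, Theorems 1 and 2 assume a known common error probability. When the probabilities are only bounded by $\gamma$, Theorem 3 and Corollary 4 give the worst-case exponent for pairwise independence, but a characterization for each class remains open.
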